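\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{Stable Inversion of Hybrid Scattering Transforms with Step Filters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Perlmutter, He, Iwen and Hirn combined a wavelet layer with a Gabor layer and proved that the Gabor norms identify collision-free spike trains. We ask whether coefficients of this kind can be inverted in the presence of noise. We give a two-layer transform, a Gabor layer followed by a wavelet layer, which determines every compactly supported complex measure on $\R^d$ up to translation and global phase. Its inverse is explicit, and is H\"older continuous in a weak norm on signals of bounded total variation and support. The transform uses two fixed step functions, a continuum of scales and, for $d\geq2$, elongated oriented filters. We also show that one Gabor layer with a fixed step window recovers any real $k$-spike train on a grid of length $N$, in polynomial time, from $O(k\log^4N)$ adaptively chosen noisy $L^p$ norms. Here $p\neq2$ is an integer and the two outer spikes must not be too small. Finally, for generic smooth wavelets, the original architecture with continuous max-pooling determines every piecewise polynomial of admissible degree up to its symmetries.
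\end{abstract}

\section{Introduction}\label{sec: intro}

Mallat's scattering transform \cite{mallat} alternates convolutions with the modulus and then integrates. The result is a list of translation invariant numbers, and a basic question is how much of the signal they retain. In practice, signals are synthesized from such numbers by nonconvex optimization \cite{bruna}. For the output to be close to the original signal, one needs to know that nearly equal coefficients come from nearly equal signals.

Perlmutter, He, Iwen and Hirn \cite{phih} studied a hybrid transform for piecewise polynomials $y$ of degree at most $m$. They take a wavelet $\psi$ supported in $[-1,1]$ with $m+1$ vanishing moments and set $\psi_\ell=2^{-\ell}\psi(2^{-\ell}\cdot)$. Max-pooling with radius $2^\ell$ produces a spike train $x=MP_\ell|\psi_\ell\star y|$. The second layer records
\begin{equation}\label{eqn: gabor}
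f_\xi(s)=\|g_{s,\xi}\star x\|_p^p,\qquad g_{s,\xi}(t)=w(t/s)\ee^{\ii\xi t}.
\end{equation}
Their key observation is that, for $w=1_{[0,1]}$, the function $f_\xi$ is piecewise linear with kinks at the distances between spikes. They use the kinks at all $\binom k2$ distances to identify a train of $k$ spikes on a grid. This requires the distances to be distinct and excludes one six-point family. Their theorems do not address noise or the recovery of $y$ itself.

We develop the idea behind that observation: as the scale varies, the jumps of a step filter scan the signal. Our main result is that this gives a stable inverse on \emph{all} compactly supported signals if the Gabor layer comes first and max-pooling is omitted. Define
\begin{align*}
W&=1_{[0,1)}+\ii1_{[1,2)}-\ii1_{[2,3)}-1_{[3,4)},\\
\Psi&=-7\cdot1_{[-6,-1)}+1_{[-1,0)}+2\cdot1_{[0,17)},
\end{align*}
and let $W_s=s^{-1}W(\cdot/s)$ and $\Psi_s=s^{-1}\Psi(\cdot/s)$. Both functions have mean zero. For a unit vector $e\in\R^d$, write $t=(t\cdot e)e+t^\perp$. Let $\chi_T$ be the uniform probability density on the ball of radius $T$ in $e^\perp$, with $\chi_T=1$ when $d=1$. The filters are
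\begin{align*}
g(t)&=W_s(t\cdot e)\chi_T(t^\perp)\ee^{\ii\xi\cdot t},\\
\varphi(t)&=\Psi_{rs}(t\cdot e)\chi_T(t^\perp),
\end{align*}
where $s\geq2$, $1\leq r\leq4$, $T\geq1$ and $\xi\in\R^d$. The coefficients of a finite complex measure $y$ are
\begin{equation}\label{eqn: coefficients}
S_1y=\|g\star y\|_1,\qquad S_2y=\big\|\varphi\star|g\star y|\big\|_1 .
\end{equation}
They are invariant to translation and global phase. Each is $280$-Lipschitz for the total variation norm $\|y\|$.

Let $\delta_\xi(y,\wt y)$ be the supremum of $|S_jy-S_j\wt y|$ over $j,s,r,T,e$, and let $\delta(y,\wt y)=\sup_\xi\delta_\xi(y,\wt y)$. With $\wh y(\omega)=\int\ee^{-\ii\omega\cdot t}dy(t)$, we measure errors by
\begin{gather*}
\|y\|_*=\sup_\omega\frac{|\wh y(\omega)|}{1+|\omega|},\\
\dist(y,\wt y)=\inf_{|\lambda|=1,\ v\in\R^d}\|y-\lambda\wt y(\cdot-v)\|_* .
\end{gather*}

\begin{thm}\label{thm: stable}
There is an absolute constant $C$ with the following property. Let $y,\wt y$ be complex measures on $\R^d$ of total variation at most one, each supported in a ball of radius one. Then
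\begin{equation}\label{eqn: global}
\dist(y,\wt y)\leq C\,\delta(y,\wt y)^{1/12}.
\end{equation}
Moreover, if $|\wh y(\xi)|\geq1/K$, then there are $v\in\R^d$ and $|\lambda|=1$ such that, for all $\omega$,
\begin{multline}\label{eqn: local}
\big|\wh y(\omega)-\lambda\ee^{-\ii\omega\cdot v}\wh{\wt y}(\omega)\big|\\
\leq CK^3\delta_\xi(y,\wt y)^{1/3}(1+|\omega-\xi|).
\end{multline}
\end{thm}

No sparsity, positivity or genericity is assumed. If the signals also lie in a bounded subset of a Sobolev space $H^a$, $a>0$, then splitting into low and high frequencies turns \eqref{eqn: global} into a H\"older estimate in $L^2$. For signals of nonzero mean, such as nonnegative images, one may take $\xi=0$ in \eqref{eqn: local}. Both layers are then wavelet layers, so two orders of wavelet scattering suffice. The proof rests on a closed inversion formula, Theorem \ref{thm: formula}.

Our second result concerns the single layer \eqref{eqn: gabor}. It allows repeated distances and reads a nearly linear number of coefficients. The window $w_*$ is a complex step function, defined in Section \ref{sec: steps}, which depends on none of the parameters below.

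\begin{thm}\label{thm: sparse}
Let $w=w_*$ and let $p\geq1$ be an integer, $p\neq2$. There is a constant $C=C(p)$ such that the following holds for $k,N\geq2$ and $0<\rho,\varepsilon\leq1/2$. Let $x=\sum_{j=1}^ka_j\delta_{v_j}$, where $v_1<\dots<v_k\leq v_1+N$ are integers, the $a_j$ are real, and
\[
\textstyle\sum_j|a_j|\leq1,\qquad |a_1|,|a_k|\geq\rho .
\]
Suppose the values $f_\xi(s)$ are available with error at most $(\rho\varepsilon)^C/(CN)$. A randomized algorithm, given $k,N,\rho,\varepsilon$, reads at most $Ck\log^4N$ adaptively chosen values and runs in time polynomial in $N/(\rho\varepsilon)$. With probability at least $1-1/N$, its output is within $\varepsilon$ in $\ell^2$ of a translate of $\pm x$.

Without noise, $O(k+\log N)$ adaptively chosen values almost surely determine $x$ up to translation and sign, however small $\rho$ is.
\end{thm}

Example \ref{ex: even} shows that, for even $p$, the lower bound on the outer spikes cannot simply be dropped, whatever filters are used.

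Lastly, we return to the question posed in \cite{phih} of whether both of its layers together characterize $y$. We pool over real positions rather than a grid. Thus $MP_\ell z=\sum z(t)\delta_t$, summed over those $t$ which are the leftmost maximizer of $z$ on $[t-2^\ell,t+2^\ell]$.

\begin{thm}\label{thm: pooled}
Let $w=1_{[0,1]}$ and $p\geq1$. For a residual set of real $\theta\in C^\infty(\R)$ supported in $[-1,1]$, the wavelet $\psi=\theta^{(m+1)}$ has the following property. The numbers
\[
\big\|g_{s,\xi}\star MP_\ell|\psi_\ell\star y|\big\|_p,\qquad s>0,\ \xi\in\R,\ \ell\in\Z,
\]
determine every real piecewise polynomial $y$ of degree at most $m$ with finitely many knots, up to translation, sign, and addition of a polynomial of degree at most $m$.
\end{thm}

Theorem \ref{thm: pooled} asserts uniqueness only. We do not prove stability for dyadic scales, smooth filters or the indicator window.

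The closest earlier results are as follows. Kanter \cite{kanter}, and Hardin and Pitt \cite{hardin}, showed that the $L^p$ norms of all linear combinations of translates determine a function up to symmetry when $p$ is not even. That theorem is qualitative and uses an infinite-dimensional family of filters. Mallat and Waldspurger \cite{waldspurger} invert the wavelet modulus before it is integrated. Recovery from pooled coefficients \cite{pooling} and max filtering \cite{maxfilter} have Lipschitz bounds in finite dimensions. Second-order Gabor coefficients were used in \cite{poisson} to study Poisson processes. We know of no earlier stable inverse for integrated scattering coefficients on all compactly supported signals.

Besides the kink calculation of \cite{phih}, we borrow four ideas: Moreau's envelope \cite{moreau}, the phase-shifted reference of holography \cite{holography}, the Clarkson--Lamperti test for disjoint supports \cite{lamperti}, and the large-scale moment expansion that Allen and Kon applied to zero crossings \cite{allen}.

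\section{Step Filters}\label{sec: steps}

This section collects the facts about step filters that we need. Their proofs are in Section \ref{sec: aux}. Throughout, $c,C>0$ are constants that may change from line to line. They are absolute in the arguments for Theorem \ref{thm: stable} and depend only on $p$ in those for Theorem \ref{thm: sparse}.

The response of $\Psi_r$ to a nonnegative input of short support changes sign only once. Its $L^1$ norm is therefore given by a convex minimization problem.

\begin{lem}\label{lem: minimum}
Let $U\geq0$ be integrable and supported in $[-\frac12,\frac92]$. Put $M=\int U$, $M_1=\int tU(t)\,dt$ and $\Lambda(u)=\int(u-t)_+U(t)\,dt$. For $r\geq1$,
\begin{multline*}
-\tfrac r2\|\Psi_r\star U\|_1=7M_1\\
+\min_{u\in\R}\big\{\Lambda(u)+8\Lambda(u+r)-7M(u+6r)\big\}.
\end{multline*}
\end{lem}

We now define $w_*$. It consists of eleven \emph{long steps} of length $22$, whose heights from left to right are
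\[
1,\ 2,\ 1,\ 1,\ 1,\ 1,\ 1,\ 1,\ 1,\ 1,\ -1,
\]
separated by ten short steps called \emph{notches}. Notch $j$ has length $\tau_j=j+2+\sqrt2$ for $1\leq j\leq8$, and notches $9$ and $10$ have length $\sqrt2$. Notches $1,2,9,10$ have height zero. For $3\leq j\leq8$, notch $j$ has height $(1+\gamma^j/2)^{-1}$, where $\gamma=\ee^{\ii\pi/3}$. Dilating $w_*$ to a unit interval, as in \cite{phih}, would only rescale $s$.

In the next two lemmas, $w=w_*$ and $x=\sum_{n=0}^Lx_n\delta_n$ with $1\leq L\leq N$. For fixed $\xi$ we write
\begin{gather*}
z=\wh x(\xi),\quad A(u)=\sum_{n\leq u}x_n\ee^{-\ii\xi n},\quad B(u)=z-A(u),\\
H(z,a,b)=|z+a+b|^p-|z+a|^p-|z+b|^p+|z|^p,\\
\Gamma(a,b)=|a+b|^p+|a-b|^p-2|a|^p-2|b|^p.
\end{gather*}

\begin{lem}\label{lem: kink}
Let $1\leq j\leq8$. Let $h$ be the height of notch $j$, and $h_-,h_+$ the heights to its left and right. Put $s_0=L/\tau_j$ and $\kappa=c/N$, with $c$ a small absolute constant. Then
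\begin{multline*}
f_\xi(s_0-\kappa)-2f_\xi(s_0)+f_\xi(s_0+\kappa)\\
=\tau_j\kappa\,H\big(hz,(h_+-h)x_0,(h_--h)x_L\ee^{-\ii\xi L}\big).
\end{multline*}
\end{lem}

\begin{lem}\label{lem: large}
There is a number $b_\xi$, independent of $s$, such that whenever $\sigma=\sqrt2s\geq L/3$,
\[
f_\xi(s)=b_\xi+s\|w_*\|_p^p|z|^p+\int\Gamma\big(A(u),B(u+\sigma)\big)du.
\]
The integral vanishes if $\sigma\geq L$.
\end{lem}

The last two lemmas assume that $p\neq2$ is a positive integer.

\begin{lem}\label{lem: clarkson}
The function $\Gamma$ does not change sign on $\mathbb C^2$, and $|\Gamma(a,b)|\geq\min(|a|,|b|)^p$.
\end{lem}

\begin{lem}\label{lem: hologram}
A triple $(\alpha,\beta,z)$ with $\alpha,\beta>0$ and $z\in\mathbb C$ is determined by the thirteen numbers
\begin{gather*}
H(0,2\alpha,\ii^j\beta),\quad H(0,\alpha,2\ii^j\beta)\qquad(0\leq j\leq2),\\
|z|^p,\qquad H(z,\gamma^j\alpha/2,\gamma^j\beta/2)\qquad(0\leq j\leq5).
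\end{gather*}
If two triples with $\rho\leq\alpha,\beta\leq1$ and $|z|\leq1$ give numbers within $(\rho\varepsilon)^C/C$ of each other, where $0<\varepsilon\leq1$, then the triples are within $\varepsilon$ of each other.
\end{lem}

\section{The Proof of Theorem \ref{thm: stable}}

We begin with a signal on the line that is much shorter than the steps of $W$. The modulus of its first-layer response consists of flat plateaus joined by short transitions, and the transitions contain the signal. At the sign change of the second-layer response, one jump of $\Psi_r$ lies on a plateau. As $r$ varies, another jump sweeps across three transitions. The next theorem reads them off.

\begin{thm}\label{thm: formula}
Let $\mu$ be a complex measure supported in $[-\epsilon,\epsilon]$, with $\mu(\R)=1$ and $\epsilon\|\mu\|\leq10^{-4}$. Let $U=|W\star\mu|$, $F(r)=\|\Psi_r\star U\|_1$, and
\begin{equation}\label{eqn: legendre}
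G(t)=\max_{1\leq r\leq4}\Big\{140r-\tfrac r2F(r)-4\big(t+r-\tfrac72\big)^2\Big\}.
\end{equation}
There is a $\tau$ with $|\tau|\leq0.007$ such that $G''=U(\cdot+\tau)$ on $(-0.1,2.1)$ in the sense of distributions. Put $U_j(t)=G''(j+t)$. Then $\zeta(t)=\mu((-\infty,t+\tau])$ satisfies
\begin{equation}\label{eqn: polarization}
\zeta=\frac{1+4U_0^2-U_2^2}4+\ii\,\frac{1-2U_1^2+U_2^2}4
\end{equation}
for almost every $|t|<0.1$. Moreover, $\zeta=0$ for $t<-0.01$ and $\zeta=1$ for $t>0.01$.
\end{thm}

\begin{proof}
We have $0\leq U\leq\|\mu\|$ and $\|\mu\|\geq1$. Also, $U=1_{[0,4]}$ outside the $\epsilon$-neighborhoods of $0,1,2,3,4$. With the notation of Lemma \ref{lem: minimum} and $\eta=10^{-3}$, this gives
\begin{equation}\label{eqn: close}
|\Lambda'(u)-\min(u_+,4)|\leq\eta,\qquad|M-4|\leq\eta .
\end{equation}
Let $E(r)=140r-\frac r2F(r)$ and $b=35(M-4)$. Writing $v=u+r$, Lemma \ref{lem: minimum} becomes
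\[
E(r)=7M_1+\min_u\big\{\Lambda(u)+bu+8\Lambda(v)-(7M+b)v\big\}.
\]

A minimizer satisfies $\Lambda'(u)+8\Lambda'(v)=7M$. Since $\Lambda'(u)\geq0$, \eqref{eqn: close} gives $v\leq3.5+2\eta$. Since $r\geq1$, we get $\Lambda'(u)\leq2.5+3\eta$, and then $\Lambda'(v)>3.18$. Thus $v$ lies in $(3.1,3.9)$.

On this interval $U=1$, so $\Lambda'(v)=v-a$ for a constant $|a|\leq\eta$. Up to an additive constant, $8\Lambda(v)-(7M+b)v$ therefore equals $4(v-\frac72-\tau)^2$ there, where
\[
\tau=a+\tfrac{42}8(M-4),\qquad|\tau|\leq7\eta .
\]
Two convex functions that agree near a minimizer of one of them have the same minimum. Hence, for $1\leq r\leq4$,
\begin{equation}\label{eqn: envelope}
E(r)=\min_u\big\{\Lambda_0(u)+4(u+r-\tfrac72-\tau)^2\big\},
\end{equation}
where $\Lambda_0(u)$ is $\Lambda(u)+bu$ plus a constant independent of $r$.

Fix $t\in[-0.1,2.1]$. Taking $u=t+\tau$ in \eqref{eqn: envelope} shows that $G(t)\leq\Lambda_0(t+\tau)$. This $u$ is the minimizer when
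\[
r=\tfrac72-t-\tfrac18\big(\Lambda'(t+\tau)+b\big),
\]
and this $r$ lies in $[1,4]$ by \eqref{eqn: close}. So $G(t)=\Lambda_0(t+\tau)$, and $G''=U(\cdot+\tau)$.

Finally, the first three jumps of $W$ give
\[
U_0=|\zeta|,\qquad U_1=|1+(\ii-1)\zeta|,\qquad U_2=|1-2\zeta|.
\]
Expanding the squares yields \eqref{eqn: polarization}. The last assertion holds because $\epsilon+|\tau|<0.01$.
\end{proof}

\begin{proof}[The Proof of Theorem \ref{thm: stable}]
We first prove \eqref{eqn: local}. Translate both supports into the unit ball centered at the origin. A tilde marks quantities attached to $\wt y$. Since $K\geq1$ and the left side of \eqref{eqn: local} is at most $2$, we may assume $\delta_\xi(y,\wt y)<1/(2K)$. Fix any $\delta$ strictly between these two numbers. The $\lambda$ and $v$ found below do not depend on $\delta$.

\emph{Reduction to the line.} Let $y_\xi=\ee^{-\ii\xi\cdot t}y$ and $z=\wh y(\xi)$. Let $\nu_e$ be the image of $y_\xi$ under $t\mapsto t\cdot e$. The coefficients of $y$ at frequency $\xi$ are those of $y_\xi$ at frequency zero. Projecting $y_\xi$ onto the line $\R e$ changes them by at most
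\[
280\sup_{|u|\leq1}\|\chi_T-\chi_T(\cdot-u)\|_1,
\]
which tends to zero as $T\to\infty$. For a measure on $\R e$, the convolutions factor and the transverse factors have integral one. The limits of $S_1y$ and $S_2y$ are therefore
\[
\sigma_1(s)=\|W_s\star\nu_e\|_1,\quad
\sigma_2(s,r)=\big\|\Psi_{rs}\star|W_s\star\nu_e|\big\|_1,
\]
and $|\sigma_j-\wt\sigma_j|\leq\delta$.

\emph{Normalization.} For $s\geq2$, the function $s|W_s\star\nu_e|$ has four plateaus of height $|z|$ and length $s-2$. The shapes of its five transitions do not depend on $s$. Thus $s\sigma_1(s)-4s|z|$ is constant, and
\begin{equation}\label{eqn: modulus}
4|z|=2\sigma_1(2s)-\sigma_1(s).
\end{equation}
It follows that $\big||z|-|\wt z|\big|\leq\delta$. Hence $|\wt z|\geq1/(2K)$ and
\begin{equation}\label{eqn: ratio}
\big||z/\wt z|-1\big|\leq2K\delta\leq1 .
\end{equation}

Take $s=2\cdot10^4K$, and let $\mu$ be the image of $\nu_e/z$ under $t\mapsto t/s$. Both $\mu$ and $\wt\mu$ have total variation at most $2K$, so Theorem \ref{thm: formula} applies to both. We have $F(r)=\sigma_2(s,r)/|z|$ and $\wt F\leq70\wt M\leq350$. Consequently $|F-\wt F|\leq CK\delta$, and \eqref{eqn: legendre} gives
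\begin{equation}\label{eqn: G}
|G-\wt G|\leq CK\delta .
\end{equation}

\emph{Differentiation.} The function $D=U(\cdot+\tau)-\wt U(\cdot+\wt\tau)$ has variation at most $CK$. Let $h=\delta^{1/3}/20$, and let $k_h$ be the triangular probability density on $[-h,h]$. Then $\|D-D\star k_h\|_1\leq CKh$. On $I=(-0.05,2.05)$, the function $D\star k_h$ is $h^{-2}$ times the second difference of $G-\wt G$ with step $h$. By \eqref{eqn: G},
\[
\|D\|_{L^1(I)}\leq CKh+CK\delta h^{-2}\leq CK\delta^{1/3}.
\]
Since $U,\wt U\leq2K$, formula \eqref{eqn: polarization} gives $\|\zeta-\wt\zeta\|_1\leq CK^2\delta^{1/3}$. Now undo the dilation and integrate by parts. With $\epsilon_1=CK^3\delta^{1/3}$, every $C^1$ function $\phi$ satisfies
\begin{equation}\label{eqn: test}
\Big|\int\phi(t-s\tau)\frac{d\nu_e}z-\int\phi(t-s\wt\tau)\frac{d\wt\nu_e}{\wt z}\Big|
\leq\epsilon_1\|\phi'\|_\infty .
\end{equation}

\emph{Alignment of the directions.} The shifts $\tau,\wt\tau$ depend on $e$. The vector $q=\re\big(z^{-1}\int t\,dy_\xi(t)\big)$ does not. Taking $\phi(t)=t$ in \eqref{eqn: test} gives
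\[
|(q\cdot e-s\tau)-(\wt q\cdot e-s\wt\tau)|\leq\epsilon_1 .
\]
Write $\omega=\xi+ae$ with $a\geq0$, and take $\phi(t)=\ee^{-\ii at}$. Combining \eqref{eqn: test} with the last inequality, we obtain
\[
\Big|\ee^{\ii aq\cdot e}\frac{\wh y(\omega)}z-\ee^{\ii a\wt q\cdot e}\frac{\wh{\wt y}(\omega)}{\wt z}\Big|
\leq a\epsilon_1\Big(1+\frac1{|\wt z|}\Big).
\]
Multiply by $|z|\leq1$ and use \eqref{eqn: ratio}. With $v=q-\wt q$,
\[
\Big|\wh y(\omega)-\frac z{\wt z}\,\ee^{-\ii(\omega-\xi)\cdot v}\,\wh{\wt y}(\omega)\Big|\leq3\epsilon_1|\omega-\xi| .
\]
Replacing $z/\wt z$ by its phase costs at most $2K\delta$. This proves \eqref{eqn: local}.

\emph{Choice of the frequency.} By symmetry, assume $\epsilon=\|y\|_*\geq\|\wt y\|_*$. We may also assume $\epsilon>0$. Choose $\xi$ attaining the supremum in $\|y\|_*$, and let $K=1/|\wh y(\xi)|$. Then $K(1+|\xi|)=1/\epsilon$. Since $1+|\omega-\xi|\leq(1+|\omega|)(1+|\xi|)$, inequality \eqref{eqn: local} gives
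\[
\dist(y,\wt y)\leq\min\big\{2\epsilon,\ C\epsilon^{-3}\delta(y,\wt y)^{1/3}\big\}.
\]
The right side is at most $C\delta(y,\wt y)^{1/12}$.
\end{proof}

\section{The Proof of Theorem \ref{thm: sparse}}

The two outer spikes act as a reference for the phase. Once they are known, a bounded number of Gabor norms gives one complex Fourier coefficient of $x$, and the problem becomes linear.

\begin{proof}
Translate $x$ and change its sign so that $x=\sum_{n=0}^Lx_n\delta_n$, with $\alpha=x_0\geq\rho$ and $\beta=|x_L|\geq\rho$. Let $\delta$ denote the noise level.

\emph{The diameter.} We find $L$ by bisection. We maintain integers $a<L\leq b$, starting from $a=0$ and $b=N$. While $b-a\geq2$, let $\sigma=\lfloor(a+b)/2\rfloor$, so that $\sigma\geq b/3\geq L/3$. By Lemma \ref{lem: large}, the second difference of $f_\xi$ at the scales $\sigma/\sqrt2$, $b/\sqrt2$ and $(2b-\sigma)/\sqrt2$ equals
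\[
I(\xi)=\int\Gamma\big(A(u),B(u+\sigma)\big)du .
\]
This is zero if $\sigma\geq L$. If $\sigma<L$, we use Lemma \ref{lem: clarkson} and keep only $0\leq u<1$ to get
\[
|I(\xi)|\geq\min(\rho,|B(\sigma)|)^p .
\]

Here $B(\sigma)$ is a polynomial in $\ee^{-\ii\xi}$ with leading coefficient $x_L$ and modulus at most one. Let $\xi$ be uniform on $[0,2\pi]$. By Jensen's formula, the nonnegative variable $-\log|B(\sigma)|$ has mean at most $\log(1/\rho)$. By Markov's inequality, $|I(\xi)|\geq\rho^{2p}$ with probability at least $1/2$.

We try $\lceil4\log_2N\rceil$ independent frequencies and declare $\sigma<L$ if some measured value of $|I|$ exceeds $\rho^{2p}/2$. If $8\delta<\rho^{2p}$, each test errs with probability at most $N^{-4}$. Thus $O(\log^2N)$ values give $L$ with probability at least $1-1/(2N)$.

\emph{Fourier coefficients.} With $L$ known, Lemma \ref{lem: kink} gives the value of $H$ for each of the first eight notches, at any $\xi$, with error $CN\delta$. Notch $1$ at $\xi=0$ and $\xi=\pi/L$ yields
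\[
|2x_0+x_L|^p-|2x_0-x_L|^p .
\]
This has the sign of $x_L$ and modulus at least $\rho^p$, so the sign of $x_L$ is known.

We can now choose $\xi$ so that $x_L\ee^{-\ii\xi L}$ is $\beta$, $\ii\beta$ or $-\beta$. Notches $1$ and $2$ then give the first six numbers of Lemma \ref{lem: hologram}. Let $\xi_0\in\{0,\pi/L\}$ satisfy $x_L\ee^{-\ii\xi_0L}=\beta$, and take $\xi=\xi_0+2\pi l/L$ with $l\in\Z$. For $3\leq j\leq8$, the height $h$ of notch $j$ satisfies $(1-h)/h=\gamma^j/2$. This notch therefore gives
\[
|h|^pH(z,\gamma^j\alpha/2,\gamma^j\beta/2).
\]
Finally, $f_\xi(N+1)-f_\xi(N)=\|w_*\|_p^p|z|^p$ by Lemma \ref{lem: large}.

All thirteen numbers are thus known within $CN\delta$. They are Lipschitz functions of $(\alpha,\beta,z)$ on $[\rho,1]^2\times\{|z|\leq1\}$. We search a grid of mesh $(\rho\varepsilon)^C/C$ in this set for the best fit. By Lemma \ref{lem: hologram}, this finds $\alpha$, $\beta$ and $z=\wh x(\xi)$ within $c\varepsilon$ in polynomial time. Here $c$ can be made as small as we wish by enlarging the constant in the theorem.

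\emph{Linear recovery.} The number $\wh x(\xi_0+2\pi l/L)$ is the $l$-th discrete Fourier coefficient of the $k$-sparse vector
\[
\big(\alpha+\beta,\ x_1\ee^{-\ii\xi_0},\ \dots,\ x_{L-1}\ee^{-\ii\xi_0(L-1)}\big)\in\mathbb C^L .
\]
We use the following standard result \cite[Theorems 6.12 and 12.32]{foucart}. Let $L\leq N$, and draw $Ck\log^4N$ indices independently and uniformly modulo $L$. With probability at least $1-1/(2N)$, $\ell^1$ minimization recovers every $k$-sparse vector within $C\eta$ in $\ell^2$ from the corresponding unnormalized Fourier coefficients, each known within $\eta$. Taking $\eta=c\varepsilon$ recovers $x_1,\dots,x_{L-1}$, and the two outer entries are already known.

Without noise, one random frequency per test suffices, since $B(\sigma)\neq0$ almost surely when $\sigma<L$. Lemma \ref{lem: hologram} then gives exact Fourier coefficients. By the Vandermonde determinant, $2k$ consecutive coefficients determine a $k$-sparse vector.
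\end{proof}

\begin{example}\label{ex: even}
Let $p$ be even, $Q=p+1$, $b_n=2^{-N}\binom Nn$, and $x^\phi_n=b_n\cos(2\pi n/Q+\phi)$. For every $g\in L^p$, changing $\phi$ changes $\|g\star x^\phi\|_p^p$ by at most $C\ee^{-cN}\|g\|_p^p$. Yet for large $N$, $x^{\pi/(2Q)}$ is at $\ell^2$ distance at least $c/\sqrt N$ from all integer translates of $\pm x^0$.
\end{example}

\begin{proof}
Expand $\|g\star x\|_p^p$ as a combination of at most $(2N+1)^{p-1}$ sums $\sum_n\prod_{i=1}^px_{n+l_i}$. By H\"older's inequality, the coefficients are bounded by $\|g\|_p^p$. After expanding the cosines, the terms that depend on $\phi$ are multiples of
\[
\sum_n\ee^{2\pi\ii jn/Q}\prod_ib_{n+l_i},\qquad0<|j|\leq p .
\]
Such a sum is bounded by an average of $\prod_i|\wh b(\omega_i)|$ over frequencies with $\sum\omega_i\equiv-2\pi j/Q$ modulo $2\pi$. One of the $\omega_i$ is at least $2\pi/(pQ)$ away from $2\pi\Z$, and $|\wh b(\omega)|=|\cos(\omega/2)|^N$. This proves the first claim.

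For the second, $\wh{x^\phi}(2\pi/Q)=\ee^{\ii\phi}/2+o(1)$. Integer translations and sign changes multiply this number by $2Q$-th roots of unity. So the $\ell^1$ distance is at least $c$, and the Cauchy--Schwarz inequality finishes the proof.
\end{proof}

\section{The Proof of Theorem \ref{thm: pooled}}

\begin{proof}
For $r\geq0$ and $n\geq r+2$, let $\mathcal O_{r,n}$ be the set of $\theta$ such that $|\theta^{(r)}|$ has a unique maximizer $t_r$ and $\theta^{(r+2)}(t_r)\theta^{(n)}(t_r)\neq0$. This set is open in the $C^\infty$ topology, because a unique nondegenerate maximum persists under perturbation.

It is also dense. Let $\theta\neq0$, let $t_*$ maximize $|\theta^{(r)}|$, and say $\theta^{(r)}(t_*)>0$. Take a narrow nonnegative bump of height one with a unique nondegenerate maximum at $t_*$ and a nonzero derivative of order $n-r$ there. Cancel its moments of order less than $r$ by a small correction supported elsewhere in $(-1,1)$. The result is $\chi^{(r)}$ for a smooth $\chi$ supported in $[-1,1]$, and $\theta+\epsilon\chi\in\mathcal O_{r,n}$ for small $\epsilon>0$. Hence $\bigcap\mathcal O_{r,n}$ is residual. Fix $\theta$ in it.

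The distribution $\mu=y^{(m+1)}$ has compact support, so it is determined by its moments $\mu_n=\langle\mu,t^n\rangle$. We have $\psi_\ell\star y(2^\ell t)=2^{\ell m}\Theta_\ell(t)$, where $\Theta_\ell(t)=\langle\mu,\theta(t-2^{-\ell}\cdot)\rangle$. If $\mu=0$, all coefficients vanish. Otherwise, let $\mu_r$ be the first nonzero moment. By Taylor's formula,
\begin{equation}\label{eqn: moment}
2^{\ell r}\Theta_\ell\to\frac{(-1)^r\mu_r}{r!}\theta^{(r)}\quad\text{uniformly as }\ell\to\infty .
\end{equation}

In the variable $t$, the points that survive pooling are more than $1$ apart and lie in $[-1-o(1),1+o(1)]$. If there were three for arbitrarily large $\ell$, the outer two would tend to $\pm1$. Their pooling windows would then force $\theta^{(r)}=0$ on $[-1,1]\setminus\{0\}$, which is impossible.

So for large $\ell$ the pooled signal $x$ has at most two spikes, and one of them is a global maximum. Its height is $\frac12(\max|\wh x|+\min|\wh x|)$. Since $f_\xi(s)/s\to|\wh x(\xi)|^p$ as $s\to\infty$, the coefficients determine $\|\Theta_\ell\|_\infty$ for all large $\ell$.

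Suppose $\wt y$ has the same coefficients as $y$. By \eqref{eqn: moment}, either $\mu=\wt\mu=0$, or they have the same $r$ and $|\mu_r|=|\wt\mu_r|$. In the second case, after a sign change and translations, we may assume $\mu_r=\wt\mu_r$ and $\mu_{r+1}=\wt\mu_{r+1}=0$.

If $\mu\neq\wt\mu$, their first unequal moments have some order $n\geq r+2$. Apply \eqref{eqn: moment} to $\mu$, $\wt\mu$ and $\mu-\wt\mu$. On a small closed interval around $t_r$, for large $\ell$, the functions $\Theta_\ell$ and $\wt\Theta_\ell$ have the same constant sign and their difference does not vanish. Both attain their maximum modulus on that interval. Their sup norms therefore differ, a contradiction. So $\mu=\wt\mu$, and $y-\wt y$ is a polynomial of degree at most $m$.
\end{proof}

\section{Proofs of Auxiliary Lemmas}\label{sec: aux}

\begin{proof}[The Proof of Lemma \ref{lem: minimum}]
We have $r\Psi_r\star U=P'$, where
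\[
P(u)=-2\Lambda(u-17r)+\Lambda(u)+8\Lambda(u+r)-7\Lambda(u+6r).
\]
The function $P$ has compact support, since $\int\Psi=0$. For $u\leq-r-\frac12$, we have $P'(u)=-7\Lambda'(u+6r)\leq0$. For $u\geq\frac92$, we have $P'(u)=2M-2\Lambda'(u-17r)\geq0$.

Between these points, $\Lambda(u-17r)=0$ and $\Lambda(u+6r)=M(u+6r)-M_1$. So there $P$ equals $7M_1$ plus the convex expression in the statement. Thus $P$ is first nonincreasing and then nondecreasing, and $\|P'\|_1=-2\min P$. The convex expression has derivative $-7M$ to the left of the middle interval and $2M$ to its right. Its minimum over $\R$ is therefore attained in that interval.
\end{proof}

\begin{proof}[The Proof of Lemma \ref{lem: kink}]
Let $t_i$ be the jump points of $w_*$. As a function of $t$, $|g_{s,\xi}\star x(t)|^p$ is piecewise constant with break points $n+st_i$, $0\leq n\leq L$. Its values depend only on the order of these points. Two of them meet only if $s=n/\tau$, where $1\leq n\leq L$ and $\tau$ is the total length of a run of consecutive steps.

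Write $\tau=a+b\sqrt2$, where $a$ is an integer and $b$ counts the notches in the run. A run of at least two steps contains at least $b/2$ long steps, so $a\geq11b$. Comparing with the lengths of single steps, we see that $\tau/\tau_j$ is irrational unless the run is notch $j$ itself.

In the irrational case, $L\tau-n\tau_j$ is a nonzero element of $\Z[\sqrt2]$ with coefficients $O(N)$. Its product with its conjugate is a nonzero integer, so its modulus is at least $1/(CN)$. Hence, for small $c$, the only meeting with $|s-s_0|\leq\kappa$ is that of $b_1=L+st_-$ and $b_2=st_+$, where $[t_-,t_+)$ is notch $j$.

When $b_1<t<b_2$, every spike has weight $h$. The spike at $L$ has weight $h_-$ just to the left of $b_1$, and the spike at $0$ has weight $h_+$ just to the right of $b_2$. Between the neighboring break points, the integrand is therefore
\[
c_0+c_11_{\{t<b_1\}}+c_21_{\{t>b_2\}}+H\,1_{\{b_2<t<b_1\}},
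\]
where the $c_i$ do not depend on $s$ and $H$ has the arguments in the statement. So $f_\xi(s)$ is an affine function plus $H\tau_j(s_0-s)_+$.
\end{proof}

\begin{proof}[The Proof of Lemma \ref{lem: large}]
Suppose $w_*$ jumps from $h$ to $h'$ at $t_i$, and put
\begin{multline*}
e_i(u)=|h'A(u)+hB(u)|^p\\
-|z|^p\big(|h'|^p1_{\{u\geq0\}}+|h|^p1_{\{u<0\}}\big).
\end{multline*}
This function is supported in $[0,L]$ and does not depend on $s$. Where the intervals $[st_i,st_i+L]$ do not overlap,
\[
|g_{s,\xi}\star x(t)|^p=|zw_*(t/s)|^p+\sum_ie_i(t-st_i).
\]
Every step other than notches $9$ and $10$ has dilated length at least $(3+\sqrt2)s\geq3\sigma\geq L$. Overlaps thus occur only at these two notches.

There, with $u$ measured from the right end of the notch, the left side is $|A(u)\pm B(u+\sigma)|^p$, with one sign for each notch. The right side is $|A(u)|^p+|B(u+\sigma)|^p$. The two corrections add up to $\Gamma$, and integration gives the formula. If $\sigma\geq L$, then $A(u)B(u+\sigma)=0$ for every $u$.
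\end{proof}

\begin{proof}[The Proof of Lemma \ref{lem: clarkson}]
Let $q=p/2$ and $R(u,v)=(u+v)^q-u^q-v^q$. If $q>1$, the parallelogram law and convexity give $\Gamma(a,b)\geq2R(|a|^2,|b|^2)$. Since $R$ increases in each variable,
\[
\Gamma(a,b)\geq2(2^q-2)\min(|a|,|b|)^p .
\]
If $q<1$, both inequalities reverse. Finally, $2|2^q-2|\geq1$ for $p=1$ and for $p\geq3$.
\end{proof}

\begin{proof}[The Proof of Lemma \ref{lem: hologram}]
Let $q=p/2$, $\Sigma=4\alpha^2+\beta^2$ and $\kappa=4\alpha\beta/\Sigma\in(0,1]$. The successive differences of the numbers $H(0,2\alpha,\ii^j\beta)$ are
\[
\Sigma^q\big((1+\kappa)^q-1\big)\quad\text{and}\quad\Sigma^q\big(1-(1-\kappa)^q\big).
\]
Their quotient is the ratio of the chord slopes of $t^q$ over $[1,1+\kappa]$ and $[1-\kappa,1]$. It is strictly monotone in $\kappa$, because $t^q$ is increasing and strictly convex or strictly concave. So $\kappa$ and $\Sigma$ are determined. The next three numbers determine $\alpha^2+4\beta^2$ in the same way. Hence $\alpha$ and $\beta$ are known.

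The modulus $R=|z|$ is known, and we may assume $R>0$. Put $a=\alpha/2$ and $b=\beta/2$. For $|X|\leq R$, let
\begin{gather*}
\phi_X(t)=(R^2+2Xt+t^2)^q,\\
J(X)=\phi_X(a+b)-\phi_X(a)-\phi_X(b)+\phi_X(0).
\end{gather*}
The last six numbers are $J(\pm X_j)$, where $X_j=\re(\gamma^{-j}z)$ and $j=0,1,2$. It suffices to determine two of the $X_j$.

Suppose $p\geq3$ and $|X|<R$. Let $Z=X+\ii\sqrt{R^2-X^2}$ and $n(t)=|Z+t|^{p-2}+|Z-t|^{p-2}$. The function $n$ is even and strictly convex, so it increases strictly for $t>0$. The derivative of $J(X)-J(-X)$ is
\[
p\big[(a+b)n(a+b)-a\,n(a)-b\,n(b)\big]>0 .
\]
Thus every $X_j$ is determined.

Suppose $p=1$. For $|X|<R$, we have $\phi_X''=(R^2-X^2)\phi_X^{-3}$, and so
\[
J(X)=(R^2-X^2)\int_0^a\!\!\int_0^b\phi_X(u+v)^{-3}\,dv\,du>0 .
\]
Since $\phi_X(t)$ increases with $X$ for $t>0$, the ratio $J(X)/J(-X)$ is strictly decreasing. Also $J(R)=0$, so the data reveal whether $|X_j|=R$. This happens for at most one $j$, and the other two $X_j$ are determined.

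For the quantitative statement we use \L ojasiewicz's inequality \cite[Corollary 2.6.7]{bcr}. It says that if $F_1,F_2$ are continuous semialgebraic functions on a compact semialgebraic set, and $F_2$ vanishes wherever $F_1$ does, then $|F_2|^l\leq C|F_1|$ for some integer $l\geq1$. Apply it to pairs of triples in $[0,1]^2\times\{|z|\leq1\}$. Let $F_1$ be the distance between their data, and let $F_2$ be $\alpha\beta\wt\alpha\wt\beta$ times the distance between the triples. These functions are semialgebraic because $p$ is an integer. Triples as in the statement that are more than $\varepsilon$ apart have $F_2\geq\rho^4\varepsilon$, which gives the claim.
\end{proof}

\section{Signal Synthesis}\label{sec: synthesis}

The proof of Theorem \ref{thm: stable} gives a reconstruction method that needs no iterative optimization. We describe it for $d=1$. Let $y$ be as in that theorem, let $\varepsilon>0$ be small, and suppose the coefficients \eqref{eqn: coefficients} are known within $\varepsilon^{12}$.

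\begin{enumerate}
\item Use \eqref{eqn: modulus} to estimate $|\wh y(\xi)|$ for $\xi\in\varepsilon\Z$ with $|\xi|\leq1/\varepsilon$. If no estimate exceeds $2\varepsilon(1+|\xi|)$, return zero. In this case $\|y\|_*\leq C\varepsilon$, because $|\wh y|$ is $1$-Lipschitz.
\item Otherwise, fix a $\xi$ where the threshold is exceeded. Put $K=1/(\varepsilon(1+|\xi|))$ and $s=2\cdot10^4K$. Read $S_2y$ for $r$ on a grid of mesh $\varepsilon^{12}$ in $[1,4]$, and divide by the estimate of $|\wh y(\xi)|$ to obtain $F$.
\item Evaluate \eqref{eqn: legendre} over this grid. Since $F$ is Lipschitz with an absolute constant, the error in $G$ is at most $CK\varepsilon^{12}$.
\item With $h=\varepsilon^4/20$, approximate $U_j(t)$ by the second difference quotient of $G$ at $j+t$, for $t\in h\Z$ and $|t|\leq0.05$. Clip the values to $[0,2K]$ and apply \eqref{eqn: polarization}. Extend the result to a step function equal to $0$ on the left and $1$ on the right.
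\item Differentiate this step function, dilate by $s$, and multiply by $\ee^{\ii\xi t}$ and by the estimate of $|\wh y(\xi)|$.
\end{enumerate}

As in the differentiation step of the proof, the step function is within $CK^2\varepsilon^4$ of $\zeta$ in $L^1$. The output is therefore at distance at most $CK^3\varepsilon^4(1+|\xi|)\leq C\varepsilon$ from $y$. The numbers of coefficients and of arithmetic operations are polynomial in $1/\varepsilon$. We have not optimized the exponents or the constants, and we report no numerical experiments.

\end{document}
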